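# More Phases, Fewer Steps: tight bounds on dataset-size schedules for stable training of deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Edelman, Goel and Liu (2026) observed that repeating a small dataset can be faster than training on a large one, and that the advantage grows with depth and with the number of phases over which the dataset is enlarged. We determine how large this advantage can be for linear networks of fixed depth $L\ge3$ that learn a coordinate of the $d$-dimensional hypercube from a Gaussian initialization of small scale $\sigma$. Let $P=\sigma^{-(L-2)}$. For gradient descent with a constant learning rate that stays below the inverse sharpness, the best schedule of at most $r$ well-conditioned datasets takes
$$\Theta\Big(\min_{k\le r}kP^{1/k}+P/\sqrt d\Big)$$
steps, whereas population training takes $\Theta(P)$. In high dimension, $r$ phases therefore take the $r$-th root of the training time, and enough phases reduce it to $O(\log P)$. Nested random datasets attain this bound, even with random labels before the last phase. The lower bound allows the datasets and labels to be chosen with full knowledge of the target and the trajectory.

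## 1 Introduction

Training on fewer samples can take fewer steps. Liu et al. (2026) call this the *small-vs-large gap*. They attribute it to sampling bias, which grows some layers of the network and thereby amplifies the gradients of others. Their theorem gives an upper bound for a two-layer neuron trained in two phases.

Their experiments suggest that much more is possible. The gap widens with depth, and they expect the underlying effect to compound exponentially across layers. The gap also widens when the dataset is enlarged gradually, and their automatic schedule uses six geometrically spaced sizes. Their theory covers neither observation and contains no lower bound. This leaves open how much an additional phase is worth, and where the benefit ends.

We answer both questions for deep linear networks with a linear target, squared loss and small random initialization. Population gradient descent spends order $P=\sigma^{-(L-2)}$ steps on an initial plateau. Our contributions are as follows.

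- **The value of $r$ phases.** Among stable runs on well-conditioned datasets, the optimal number of steps has order $\min_{k\le r}kP^{1/k}+P/\sqrt d$ (Theorem 1). Geometrically growing random datasets are optimal. The constants depend only on the depth.
- **The largest possible gap.** With unrestricted $r$, the speedup has order $\min\{P/\log P,\sqrt d\}$. The ceiling $\sqrt d$ also holds for unstable runs with learning rate at most $1$.
- **A different law at small learning rates.** For fixed $r$ and learning rate at most $\sigma^2$, we again find matching bounds. The exponent now decays geometrically in $r$, and the optimal sizes are not geometric (Theorem 2).
- **Repetition is essential.** At width at most $\sqrt d$, replacing the repeated datasets by fresh batches of the same sizes requires $\Omega(\min\{P,\sqrt d\})$ steps (Theorem 3).

## 2 Related work

Speedups from repetition were reported by Charton and Kempe (2024), and Zucchet et al. (2025a) shorten plateaus by warming up on a subset of the data. Wu et al. (2021) found that a growing training set accounts for much of the benefit of curricula. Dandi et al. (2024) and Kovačević et al. (2026) prove benefits of data reuse in shallow models, through mechanisms different from the one studied here.

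Besides Liu et al. (2026), the closest work is that of Zucchet et al. (2025b). By linearizing gradient flow in a toy attention model, they find that repeating one token shortens the plateau by a factor of up to $\sqrt d$. The idea that concentrated data strengthens the early gradient and grows shared weights comes from these two papers, and the use of random labels comes from Liu et al. Our contribution is the dependence on the number of phases, with a matching lower bound over schedules. Growing datasets also appear in convex optimization (Daneshmand et al., 2016), where there is no plateau to escape.

Depth-dependent plateaus are classical (Saxe et al., 2014; Shamir, 2019). Rawal and DeWeese (2026) derive escape times for nonlinear networks and note that a stronger fixed signal rescales the time without changing its exponent. Here the signal changes from phase to phase. Our proofs use approximate balancedness (Du et al., 2018; Arora et al., 2019). We also extend a product argument that Mulayoff and Michaeli (2020) used to bound the sharpness of minima.

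## 3 Setup

**Task and model.** The task is $(d,1)$-parity: $x\sim\mathrm{Unif}(\{\pm1\}^d)$ and $y=x_1$. The model is
$$f(x)=W_L\cdots W_1x=\beta^\top x,$$
with depth $L\ge3$, hidden width $m\le d$ and scalar output. The weights are initialized independently from $\mathcal N(0,\sigma^2/\text{fan-in})$. A run *succeeds* when the population loss $\mathcal L=\frac12\|\beta-e_1\|^2$ is at most $1/8$.

We write $P=\sigma^{-(L-2)}$ and $\rho=1-2/L$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $L$. Throughout, $\sigma$ is sufficiently small and $d$ is sufficiently large in terms of $L$.

**Datasets.** A dataset $S$ consists of $N$ points of the hypercube, forming the rows of $X$, with arbitrary labels in $\{\pm1\}$. The population also counts as a dataset. Write $\hat{\mathbb E}$ for the average over $S$, and set $\hat\Sigma=\hat{\mathbb E}[xx^\top]$ and $\ell=\frac12\hat{\mathbb E}(y-f)^2$. We call $S$ *well-conditioned* if it is one of the following:

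- *small*: $\frac12I\preceq XX^\top/d\preceq2I$, in which case we set $\nu=\sqrt{N/d}$;
- *large*: $\|\hat\Sigma\|\le C_0$, in which case we set $\nu=1$.

Here $C_0\ge2$ is an absolute constant. If both cases apply, either value of $\nu$ may be used. With high probability, every prefix of an i.i.d. sequence is well-conditioned (Lemma 1). The definition therefore includes nested random schedules of all sizes.

**Data reuse strategies.** An *$r$-phase run* has at most $r$ phases. Each phase takes one or more full-batch gradient steps on one well-conditioned dataset. All layers and phases share one learning rate $\eta\le1$.

A step is *stable* if $\eta\,\lambda_{\max}(\nabla^2\ell)\le1$ along the segment it traverses. This is the usual hypothesis of the descent lemma. A run is stable if all its steps are. No $\eta>1$ satisfies this condition at a minimizer of the population loss, by Lemma 4(c).

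## 4 How much can a schedule save?

### 4.1 With a tuned learning rate, $r$ phases take the $r$-th root

**Theorem 1 (Optimal $r$-phase training).** Let
$$T_r=\min_{1\le k\le r}kP^{1/k}+\frac P{\sqrt d}.$$

**(a)** With probability at least $0.99$ over the initialization, every successful stable $r$-phase run takes $\gtrsim T_r$ steps, simultaneously for all $r$. On the same event, and without assuming stability, every successful run takes $\gtrsim P/\sqrt d$ steps, and every successful run that uses only large datasets takes $\gtrsim P/\eta$ steps.

**(b)** There is a learning rate $\eta_0=\eta_0(L)$ such that, for every $r$, some $r$-phase run on nested i.i.d. inputs is stable and succeeds in $\lesssim T_r$ steps with probability at least $0.99$. The dataset sizes are fixed in advance, and phases switch at fixed weight-norm thresholds. Labels before the last phase may be true or uniformly random. The last phase uses true labels, on either the population or $O(d)$ samples. A further $O(\log(1/\varepsilon))$ steps give $\mathcal L\le\varepsilon$.

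For example, at depth $8$ and with $d\ge P^2$, the optimal times with one, two and three phases have orders $\sigma^{-6}$, $\sigma^{-3}$ and $\sigma^{-2}$. Logarithmically many phases give $O(\log(1/\sigma))$ steps. With a sampled last phase, the run in (b) uses $O(dT_r)$ sample gradients, whereas full-batch training on large datasets needs $\Omega(dP)$.

*Proof sketch.* When the layers have norm $s$, a dataset with parameter $\nu$ gives a gradient of order $s^{L-1}/\nu$. The weights therefore need about $\nu/(\eta s^{L-2})$ steps to double, and later doublings are faster. Smaller datasets start this growth sooner, but they also end it sooner. The dataset is fitted when $s^L\approx\nu$, and training becomes unstable when $\eta s^{L-2}\approx\nu$. Reaching scale $s'$ thus requires $\nu\gtrsim\psi(s')$, where
$$\psi(s)=\max\{s^L,\eta s^{L-2}\}.$$
A phase that moves the weights from $s$ to $s'$ then costs
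$$\frac{\psi(s')}{\eta s^{L-2}}\quad\text{steps}.\tag{1}$$
For constant $\eta$, this has order $(s'/s)^{L-2}$. The phase lengths must multiply to about $P$, and their sum is smallest when they are equal. The term $P/\sqrt d$ appears because a dataset contains at least one point.

The main difficulty in the lower bound is that stable steps can be large enough to unbalance the layers. The weight norms might then grow while their products, and hence the Hessian, stay small. We rule this out by multiplying $L$ off-diagonal blocks of the Hessian around a cycle (Lemma 4). This controls the imbalance without assuming any alignment between layers.

### 4.2 With a small learning rate, memorization sets the schedule

If $\eta\le\sigma^2$, then $\psi(s)=s^L$ for every $s\ge\sigma$. Each dataset is now fitted before it can cause instability.

**Theorem 2 (Small learning rates).** Fix $r$, let $\sigma$ be sufficiently small in terms of $L$ and $r$, and let $\eta\le\sigma^2$. Set
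$$T_r'=\frac1\eta\Big(\sigma^{-2\rho^r/(1-\rho^r)}+\frac P{\sqrt d}\Big).$$
With probability at least $0.99$, every successful stable $r$-phase run with learning rate $\eta$ takes $\gtrsim T_r'$ steps. Conversely, a run with learning rate $\eta$ and datasets of the form in Theorem 1(b) is stable and succeeds in $\lesssim T_r'$ steps with probability at least $0.99$. The constants depend on $L$ and $r$.

At depth $4$ and in high dimension, the exponent of $1/\sigma$ in $\eta T_r'$ is $2/(2^r-1)$.

### 4.3 Fresh batches of the same sizes do not give the speedup

The fastest schedule in Theorem 1 spends only $O(1)$ steps on each dataset when $d\ge P^2$. One might suspect that it merely exploits small-batch noise. The next result excludes this explanation.

**Theorem 3 (Repetition is essential).** Let $m\le\sqrt d$ and $\eta\le1$. Suppose step $t$ uses a fresh, correctly labeled batch of a predetermined size $B_t\ge d\eta^2/P^2$. With probability at least $0.99$, success requires $\gtrsim\min\{P,\sqrt d\}$ steps.

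Every dataset in our schedules meets this size condition. For $d\ge P^2$, repeated batches thus succeed in $O(\log P)$ steps, while fresh batches of those sizes need $\Omega(P)$.

## 5 Discussions

In this model, both empirical trends of Liu et al. hold, and each has a sharp limit. For fixed $r$ and large $d$, the gap has order $\sigma^{-(L-2)(1-1/r)}$. Its exponent is linear in depth and increases with every added phase, until the gap reaches $\sqrt d$. Since Theorem 1(a) is deterministic given the initialization, choosing the well-conditioned datasets or their labels cleverly gains at most a constant factor over random sampling.

**What is not covered?** The network and the target are linear. We treat the depth as fixed and require a small initialization. The dependence on $r$ is proved optimal only among stable runs with one global learning rate, so unstable steps and learning-rate schedules may do better. Finally, Theorem 3 concerns steps. We do not claim a saving in total sample gradients over online SGD with arbitrarily small batches.

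## A Proof details

### A.1 Setup

Matrix norms are operator norms unless marked $F$. Gradients and distances in parameter space use the Euclidean norm. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and define
$$b=\max_j\|W_j\|,\qquad A=\|W_{L:2}\|,\qquad g=\hat{\mathbb E}[(y-f)x],\qquad\|f\|_S^2=\hat{\mathbb E}f^2.$$
The gain over the zero predictor is
$$G=\tfrac12-\ell=\hat{\mathbb E}[yf]-\tfrac12\|f\|_S^2=\beta^\top g+\tfrac12\|f\|_S^2.$$

**Lemma 1 (Random data and initialization).**

(a) Fix $\zeta\in(0,1/2]$. There are $c_\zeta,C_\zeta>0$ such that the following holds with probability tending to $1$ as $d\to\infty$. Every prefix of an i.i.d. sequence of inputs is well-conditioned. Prefixes with $N\le c_\zeta d$ satisfy $\|XX^\top/d-I\|\le\zeta$, and those with $N\ge C_\zeta d$ satisfy $\|\hat\Sigma-I\|\le\zeta$.

(b) There are constants $C\ge1$ and $\gamma\in(0,2^{-L}]$ such that, with $s_0=C\sigma$, the initialization satisfies $b\le s_0$ and $A\ge\gamma s_0^{L-1}$ with probability at least $0.995$. At initialization, $\mathbb E(\beta^\top v)^2=\sigma^{2L}\|v\|^2/d$ for every fixed $v$.

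*Proof.* We use Vershynin (2018, Theorem 4.6.1). If $Z$ is an $n\times k$ matrix of independent signs or standard Gaussians, then with probability at least $1-2e^{-t^2}$ all eigenvalues of $(Z^\top Z)^{1/2}$ lie within $C(\sqrt k+t)$ of $\sqrt n$, for an absolute $C$.

For (a), apply this to $X^\top$ with $N=\lfloor c_\zeta d\rfloor$ and $t=\sqrt{c_\zeta d}$. Shorter prefixes give principal submatrices of $XX^\top$. For each longer prefix, apply it to $X$ with $t$ a small multiple of $\zeta\sqrt N$, and take a union bound. The case $\zeta=1/2$ shows that every prefix is small or large, with an absolute $C_0$.

For (b), the same result bounds $b$. The quantity $A^2/\sigma^{2L-2}$ is a product of $L-1$ independent copies of $\chi_m^2/m$, and $\Pr[\chi_m^2/m\le t]\le\sqrt{et}$ uniformly in $m$. This gives the lower bound on $A$. The last claim follows by conditioning on $W_{L:2}$. ∎

We work on the event in (b) and assume $s_0<1/4$.

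The gradients are $\nabla_{W_j}\ell=-W_{L:j+1}^\top(W_{j-1:1}g)^\top$. Every well-conditioned dataset has $\|\hat\Sigma\|\le C_0/\nu^2$, so
$$G\le\|f\|_S\lesssim\|\beta\|/\nu,\qquad\|\nabla\ell\|\ge A\|g\|.\tag{2}$$
Along a line in parameter space,
$$\ddot\ell=\dot\beta^\top\hat\Sigma\dot\beta-g^\top\ddot\beta.\tag{3}$$
At unit speed, $\|\dot\beta\|\le\sqrt L\,b^{L-1}$ and $\|\ddot\beta\|\le Lb^{L-2}$. Also $\|g\|\le\|\hat\Sigma\|^{1/2}(1+\|f\|_S)$. Hence, on $\{b\le z\}$,
$$\|\nabla^2\ell\|\le\Lambda(z),\quad\|\nabla\ell\|\le z\Lambda(z),\quad|G|\le z^2\Lambda(z),\qquad\Lambda(z):=\frac{Cz^{L-2}}\nu\Big(1+\frac{z^L}\nu\Big).\tag{4}$$

Finally, the inequality
$$\|g\|^2\ge\ell/\nu^2\tag{5}$$
holds for small datasets, because $g=X^\top(y-f)/N$ and $XX^\top\succeq dI/2$. It also holds, with $\nu=1$, for correctly labeled datasets with $\|\hat\Sigma-I\|\le1/2$, because then $g=\hat\Sigma(e_1-\beta)$.

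In statements about a single phase, time is counted from the start of that phase. The next lemma is a variant of the balancedness argument of Arora et al. (2019).

**Lemma 2 (Descent and balance).** Consider a stable phase that starts with $b\le s$, and put $\delta_t=s^2+2\eta(G_t-G_0)$. Then $G_{t+1}-G_t\ge\frac\eta2\|\nabla\ell_t\|^2$, and
$$b_t^2\ge2L^2\delta_t\quad\Longrightarrow\quad\|\beta_t\|\ge b_t^L/2.$$

*Proof.* The first claim follows from Taylor's theorem and stability.

Let $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$. Initially $\|D_j\|\le s^2$. Since $W_{j+1}^\top\nabla_{W_{j+1}}\ell=(\nabla_{W_j}\ell)W_j^\top$, the terms linear in $\eta$ cancel in the update of $D_j$. One step therefore changes $D_j$ by at most $\eta^2\|\nabla\ell\|^2$. Summing and using the first claim gives $\|D_j\|\le\delta:=\delta_t$ at time $t$.

We claim that
$$\big\|W_{j:1}W_{j:1}^\top-(W_jW_j^\top)^j\big\|\le\tbinom j2\delta b^{2j-2}.$$
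This is trivial for $j=1$. For the induction step, replace $(W_jW_j^\top)^j$ by $(W_{j+1}^\top W_{j+1})^j$, at a cost of at most $j\delta b^{2j-2}$, and then multiply by $W_{j+1}$ on the left and $W_{j+1}^\top$ on the right.

We also have $\|W_L\|^2\ge b^2-(L-1)\delta$. If $b^2\ge2L^2\delta$, the case $j=L$ and Bernoulli's inequality give
$$\|\beta\|^2\ge b^{2L}-\tfrac32L(L-1)\delta b^{2L-2}\ge b^{2L}/4.\qquad∎$$

**Lemma 3 (Time to double).** Suppose that $n$ steps, stable or not, take the network from $b\le s$ to $b>2s$. Then $\eta n\max\Lambda(2s)\ge1/2$, where the maximum is over the datasets used.

*Proof.* Up to its first exit from $\{b\le2s\}$, the run travels a distance of at least $s$. By (4), each of those steps has length at most $2\eta s\Lambda(2s)$. ∎

### A.2 Analysis of the lower bounds

#### A.2.1 Consequences of stability

**Lemma 4.** At any point where $\lambda_{\max}(\nabla^2\ell)\le1/\eta$:

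(a) $\|W_{L:3}\|\,\|g\|\le1/\eta$;

(b) $\|g\|^2\,|\beta^\top g|^{L-2}\le\eta^{-L}$;

(c) $\|\hat\Sigma\|\,\|f\|_S^{2L-2}\le\eta^{-L}$.

*Proof.* Let $p_j=\|W_{L:j+1}\|$ and $q_j=\|W_{j:1}g\|$, so that $p_L=1$ and $q_0=\|g\|$. For $i<j$, perturb layers $i$ and $j$ in directions $U_i$ and $U_j$. By (3),
$$\ddot\ell\ge-2\,W_{L:j+1}U_jW_{j-1:i+1}U_iW_{i-1:1}g.$$
Choose unit rank-one matrices $U_i,U_j$ that align the top singular directions of the adjacent factors, with the appropriate sign. The perturbation has squared norm $2$, so
$$p_j\,\|W_{j-1:i+1}\|\,q_{i-1}\le1/\eta.\tag{6}$$
The pair $(1,2)$ gives (a). Multiplying (6) over the $L$ pairs $(1,2),(2,3),\dots,(L-1,L),(1,L)$ gives
$$q_0^2\cdot\big(p_{L-1}\|W_{L-1:2}\|q_1\big)\cdot\prod_{j=2}^{L-2}(p_jq_j)\le\eta^{-L}.$$
Each of the $L-2$ factors in parentheses is at least $|\beta^\top g|$. This proves (b).

For (c), let $\tilde q_j=\|W_{j:1}\hat\Sigma^{1/2}\|$. Perturbing layer $j$ alone has $\ddot\beta=0$, and the best rank-one direction gives $p_j^2\tilde q_{j-1}^2\le1/\eta$. Multiply over $j=1,\dots,L$ and use $p_j\tilde q_j\ge\|f\|_S$ for $1\le j<L$. ∎

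#### A.2.2 A small dataset supports only limited growth

**Lemma 5.** A stable phase on a small dataset that starts with $b\le s$ ends with $b\lesssim s+z$, where
$$z=\psi^{-1}(\nu)=\min\big\{\nu^{1/L},\,(\nu/\eta)^{1/(L-2)}\big\}.$$

*Proof.* At the start of the phase, Lemma 4(a) gives $G_0\ge\beta_0^\top g_0\ge-s^2/\eta$. At the end of the phase we therefore have
$$\delta\le3s^2+2\eta G.\tag{7}$$
All remaining quantities without a time index refer to the end of the phase. Put $\omega=\nu\eta^{-L/2}$, so that
$$z=\sqrt\eta\,\min\{\omega^{1/L},\omega^{1/(L-2)}\}.$$
Define $\omega_0<1$ by $2\omega_0^2=(20L^2)^{-(2L-2)}$.

**Case 1: $\omega\le\omega_0$.** Here $z^{L-2}=\nu/\eta$. Since $\|\hat\Sigma\|\ge1/(2\nu^2)$, Lemma 4(c) gives $\|f\|_S\le1/(20L^2)$. Thus $\ell\ge1/8$, and (5) gives $\|g\|\ge1/(3\nu)$. Parts (a) and (b) of Lemma 4 now yield
$$\|\beta\|\le3z^{L-2}b^2,\qquad\eta|\beta^\top g|\le9z^2.\tag{8}$$
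The first inequality also gives $\|f\|_S\le\sqrt2\|\beta\|/\nu\le5b^2/\eta$. Multiplying the two bounds on $\|f\|_S$, we get $\eta\|f\|_S^2\le b^2/(4L^2)$. By (7),
$$\delta\le3s^2+18z^2+b^2/(4L^2).$$
If $b^2<4L^2(3s^2+18z^2)$, we are done. Otherwise Lemma 2 gives $\|\beta\|\ge b^L/2$, and (8) gives $b^{L-2}\le6z^{L-2}$.

**Case 2: $\omega>\omega_0$.** Here $z\gtrsim\nu^{1/L}\gtrsim\sqrt\eta$. Since $G\le1/2$, (7) gives $\delta\lesssim s^2+z^2$. By Lemma 2, we may assume $\|\beta\|\ge b^L/2$.

Let $\Pi$ project onto the span of the dataset. The matrix $W_1(I-\Pi)$ does not change during the phase, so $\|(I-\Pi)\beta\|\le b^{L-1}s$. The loss does not increase, so $\|f\|_S\le2+\|f_0\|_S\le2+\sqrt2s^L/\nu$. Finally, $\hat\Sigma\succeq\Pi/(2\nu^2)$ gives $\|\Pi\beta\|\le\sqrt2\,\nu\|f\|_S$. Together,
$$b^L/2\le2\sqrt2\,\nu+2s^L+b^{L-1}s.$$
Hence $b\lesssim s+\nu^{1/L}\lesssim s+z$. ∎

We can now show that (1) is a lower bound on the cost of a phase.

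**Lemma 6.** There is a constant $C_1>2$ with the following property. If a stable phase of $n$ steps starts with $b\le s$ and ends with $b\ge s'$, where $C_1s\le s'\le1$, then $\psi(s')\lesssim\eta ns^{L-2}$.

*Proof.* First, $\psi(s')\lesssim\nu$. For a large dataset, this holds because $s',\eta\le1$. For a small dataset, Lemma 5 gives $s'\lesssim\psi^{-1}(\nu)$ once $C_1$ is large enough.

In particular $s^L\lesssim\nu$, so $\Lambda(2s)\lesssim s^{L-2}/\nu$. Lemma 3 now gives $\nu\lesssim\eta ns^{L-2}$. ∎

#### A.2.3 Combining the phases

*Proof of Theorem 1(a).* Consider a successful run with $T$ steps. It ends with $\|\beta\|\ge1/2$, so $b\ge1/2>2s_0$.

For large datasets, $\Lambda(2s_0)\lesssim1/P$, and Lemma 3 gives $T\gtrsim P/\eta$. Every dataset has $\nu\ge d^{-1/2}$. If $P\ge\sqrt d$, it follows that $\Lambda(2s_0)\lesssim\sqrt d/P$, and hence
$$\eta T\gtrsim P/\sqrt d.\tag{9}$$
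If $P<\sqrt d$, then $T\ge1>P/\sqrt d$. This proves the two claims that do not assume stability.

Now suppose the run is stable. Let phase $i$ have $n_i\ge1$ steps and end with $b=b^{(i)}$. Define
$$s_i=\min\big\{\tfrac12,\max\{s_{i-1},b^{(i)}\}\big\},$$
and let $k\le r$ be the first index with $s_k=1/2$. For $i\le k$, phase $i$ starts with $b\le s_{i-1}$. By Lemma 6,
$$s_i\le C_1s_{i-1}\qquad\text{or}\qquad\psi(s_i)\lesssim\eta n_is_{i-1}^{L-2}.\tag{10}$$
In both cases $(s_i/s_{i-1})^{L-2}\le Cn_i$. Multiplying these inequalities and applying AM–GM,
$$cP\le\prod_{i=1}^k(Cn_i)\le(CT/k)^k.$$
Therefore $T\gtrsim kP^{1/k}$. ∎

*Proof of the lower bound in Theorem 2.* Put $\tau=\max\{\eta T,\sigma^2\}$. By (10),
$$s_i\le C\max\{s_{i-1},\tau^{1/L}s_{i-1}^\rho\}.$$
The sequence $\bar s_i=\tau^{(1-\rho^i)/2}\sigma^{\rho^i}$ is nondecreasing and satisfies $\bar s_i=\tau^{1/L}\bar s_{i-1}^\rho$. By induction, $s_i\le C^{i+1}\bar s_i$. Since $s_k=1/2$, we get $\bar s_r\gtrsim1$, that is,
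$$\tau\gtrsim\sigma^{-2\rho^r/(1-\rho^r)}.$$
For small $\sigma$, this forces $\tau=\eta T$. The term $P/\sqrt d$ follows from (9) if $P\ge\sqrt d$, and it is dominated by the first term otherwise. ∎

### A.3 Analysis of the upper bounds

#### A.3.1 One phase grows the weights

**Lemma 7.** There is a constant $\alpha\in(0,1/2]$ with the following property. Suppose a phase uses a dataset satisfying (5) and starts with
$$b\le s,\qquad A\ge\gamma s^{L-1},\qquad\nu G\ge-\alpha s^L.$$
Let $z\ge4Ls$ satisfy $\eta\Lambda(z)\le1/(64L^2)$, and let $n$ be the first time at which $b\ge z/2$ or $G\ge1/4$. Then the first $n$ steps are stable, $b_n\le z$, and
$$n\lesssim\frac\nu{\eta s^{L-2}}.$$
If $b_n\ge z/2$, then also $A_n\ge\gamma z^{L-1}$.

*Proof.* By (4), any step from $\{b\le z/2\}$ has length at most $z/2$. It therefore stays in $\{b\le z\}$ and is stable. For $t<n$ we have $\ell_t\ge1/4$, so (2) and (5) give
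$$\|\nabla\ell_t\|\ge A_t/(2\nu).\tag{11}$$
The hypothesis on $\Lambda$ implies $\nu/(\eta z^{L-2})\gtrsim1$, which absorbs all rounding of step counts below. Write $Y=\nu G$.

**Step 1: the gain becomes positive.** Let $\kappa=\gamma/(2^LL)$. Within distance $\kappa s$ of the starting point, $A$ changes by at most $(L-1)\kappa s(2s)^{L-2}\le\gamma s^{L-1}/2$. There, (11) gives $\|\nabla\ell\|\ge\lambda:=\gamma s^{L-1}/(4\nu)$.

Each step from this region has length at least $\eta\lambda$. By Lemma 2, it increases $G$ by at least $\lambda/2$ times its length. Unless time $n$ comes first, the total path length reaches $\kappa s$ within $O(\nu/(\eta s^{L-2}))$ steps. By then, $Y$ has increased by at least $\kappa\gamma s^L/8$. With $\alpha=\kappa\gamma/16$, we obtain $Y\ge\alpha s^L$.

**Step 2: the gain grows superlinearly.** From then until time $n$, we have $\alpha s^L\le Y\lesssim\|\beta\|\le z^L$ and $Y-Y_0\le2Y$. Also $\eta/\nu\lesssim z^{-(L-2)}\lesssim Y^{-\rho}$. Hence
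$$\delta\le s^2+4\eta Y/\nu\lesssim Y^{2/L}\lesssim\|\beta\|^{2/L}.$$
Lemma 2 gives $b\lesssim\|\beta\|^{1/L}$, so $A\ge\|\beta\|/b\gtrsim Y^{1-1/L}$. By (11) and Lemma 2,
$$Y_{t+1}-Y_t\gtrsim\frac\eta\nu\,Y_t^{1+\rho}.$$
Thus $Y$ spends $O(\nu/(\eta v^\rho))$ steps in any interval $[v,2v)$. Summing over $v=2^i\alpha s^L$ for $i\ge0$ gives a geometric series, since $\rho>0$. Its sum is $O(\nu/(\eta s^{L-2}))$.

**Step 3: the layers end aligned.** By (4),
$$\delta_n\le s^2+4\eta z^2\Lambda(z)\le z^2/(8L^2).$$
If $b_n\ge z/2$, Lemma 2 applies and gives $A_n\ge b_n^{L-1}/2\ge2^{-L}z^{L-1}\ge\gamma z^{L-1}$. ∎

#### A.3.2 The growth transfers to the next dataset

Choose $\eta_0\le1$ such that $\eta_0\Lambda(10L)\le1/(64L^2)$ when $\nu=1$.

**Lemma 8.** There are constants $M,Q\ge1$ and $\zeta\in(0,1/2]$ with the following property. Let $\eta\le\eta_0$, and fix scales $s_0<s_1<\dots<s_k=1$ with $s_i\ge Qs_{i-1}$ and $\psi(s_1)\ge d^{-1/2}$. Run the following phases on one i.i.d. sequence of inputs.

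- Phase $i<k$ uses the first $N_i=\lceil dM^2\psi(s_i)^2\rceil$ inputs, with true or random labels, until $b\ge s_i/2$.
- Phase $k$ uses the population or the first $\lceil C_\zeta d\rceil$ inputs, with true labels.

With probability at least $0.99$, the run is stable and, for every $\varepsilon\le1/8$, reaches $\mathcal L\le\varepsilon$ within
$$O\Big(\sum_{i=1}^k\frac{\psi(s_i)}{\eta s_{i-1}^{L-2}}+\frac1\eta\log\frac1\varepsilon\Big)\quad\text{steps}.$$

*Proof.* We choose $M$ large, then $\zeta$ small, then $Q\ge4L$ large. Work on the events of Lemma 1.

For $i<k$, we have $M\psi(s_i)\le\nu_i\le\sqrt2M\psi(s_i)\le\sqrt2M/Q$. For large $Q$, this gives $N_i\le c_\zeta d$. All $k$ datasets therefore satisfy (5). We apply Lemma 7 inductively with $s=s_{i-1}$. Its conditions on $b$ and $A$ come from Lemma 1(b) when $i=1$, and from the previous phase otherwise.

**Step 1: the initial gain of each phase.** Let $u=\hat{\mathbb E}[yx]$ on the new dataset, so that $\nu_i\|u\|\lesssim1$. Since $\nu_i\ge s_i^L\ge Qs^L$,
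$$\nu_iG=\nu_i\beta^\top u-\tfrac12\nu_i\|f\|_S^2\ge\nu_i\beta^\top u-Cs^L/Q.$$
For $i=1$, the vector $u$ is independent of the initialization. Lemma 1(b) and Chebyshev's inequality give $\nu_1|\beta^\top u|\lesssim s^L/\sqrt d$, except with probability $0.001$.

For $i\ge2$, let $X'$ contain the first $N_{i-1}$ inputs, and let $\Pi$ project onto their span. All earlier updates to $W_1$ have rows in this span. Hence
$$|\beta^\top u|\le s^{L-1}\big(s_0\|u\|+2s\|\Pi u\|\big),\qquad s_0\le s/Q.$$
For every $v$, we have $\|\Pi v\|\le\sqrt{2/d}\,\|X'v\|$. There are two cases.

- If $i<k$, then $X'u$ consists of the first $N_{i-1}$ coordinates of $XX^\top y/N_i$. Its norm is at most $(d/N_i)(\sqrt{N_{i-1}}+\zeta\sqrt{N_i})$. Therefore $\nu_i\|\Pi u\|\le\sqrt2(\nu_{i-1}/\nu_i+\zeta)\lesssim1/Q+\zeta$.
- If $i=k$, then $u=\hat\Sigma e_1$ and $\|X'e_1\|^2=N_{k-1}$. Therefore $\|\Pi u\|\le\sqrt2\,\nu_{k-1}+\zeta\lesssim M/Q+\zeta$.

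In all cases,
$$\nu_iG\ge-C\big(\zeta+M/Q+d^{-1/2}\big)s^L,$$
with $C$ independent of $M$, $\zeta$ and $Q$. Our choice of constants and the assumption that $d$ is large make this at least $-\alpha s^L$.

**Step 2: the phases $i<k$.** Take $z=s_i$. For large $M$, we have $\eta\Lambda(z)\le C/M\le1/(64L^2)$, and $G\le C/M<1/4$ throughout $\{b\le z\}$. By Lemma 7, the phase ends with $b\ge s_i/2$ after $O(\psi(s_i)/(\eta s_{i-1}^{L-2}))$ steps. It leaves $b\le s_i$ and $A\ge\gamma s_i^{L-1}$, as the next phase requires.

**Step 3: the last phase.** Take $z=10L$. Initially $\ell\le1$. As long as the steps are stable, we have $\ell\le1$, $\|\beta\|\le3$ and $\delta\le3$. Lemma 2 then gives $b<5L=z/2$, so the next step is stable too. By induction, the whole phase is stable and $b<5L$ throughout.

By Lemma 7, $G\ge1/4$ after $O(1/(\eta s_{k-1}^{L-2}))$ steps. From then on, (2) gives $\|\beta\|\gtrsim1$, and so $A\ge\|\beta\|/b\gtrsim1$. By (2), (5) and Lemma 2, $\ell_{t+1}\le(1-c\eta)\ell_t$. Since $\mathcal L\le2\ell$, the claim follows. ∎

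#### A.3.3 Choosing the schedules

In both proofs below, we define an increasing sequence starting from $s_0$, which is at most $1/Q$ for small $\sigma$. We stop at the first term that exceeds $1/Q$ and replace that term by $1$. This preserves the hypotheses of Lemma 8, and it increases the cost (1) of the last phase by at most a constant factor.

*Proof of Theorem 1(b).* Take $\eta=\eta_0$, so that $\eta_0s^{L-2}\le\psi(s)\le s^{L-2}$ for $s\le1$. Let $k\le r$ attain the minimum in $T_r$, and set
$$a=\max\{Q,s_0^{-1/k}\},\qquad s_1=\max\big\{as_0,\,(\eta_0\sqrt d)^{-1/(L-2)}\big\},\qquad s_{i+1}=as_i\quad(i\ge1).$$
Then $\psi(s_1)\ge d^{-1/2}$. Since $a^ks_0\ge1$, there are at most $k$ phases. By Lemma 8, the first costs $O(P^{1/k}+P/\sqrt d)$ steps, and each later one costs $O(a^{L-2})=O(P^{1/k})$. ∎

*Proof of the upper bound in Theorem 2.* For small $\sigma$ we have $\eta\le\eta_0$, and $\psi(s)=s^L$ for $s\ge s_0$. Set
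$$\tau=\max\big\{Q^L,\ \sigma^{-2\rho^r/(1-\rho^r)},\ P/\sqrt d\big\},\qquad s_i^L=\tau s_{i-1}^{L-2}.$$
Then $\psi(s_1)\ge\tau/P\ge d^{-1/2}$, and $s_i\ge Qs_{i-1}$ as long as $s_{i-1}\le1$. Also $s_r=\tau^{(1-\rho^r)/2}s_0^{\rho^r}\ge1$, so there are at most $r$ phases. By Lemma 8, each costs $O(\tau/\eta)$ steps. ∎

### A.4 Proof of Theorem 3

Let $s=s_0$ and $h=\eta s^{L-2}$. Then $h\lesssim1/P$ and $h^2/B_t\lesssim1/d$. Set
$$T=\lfloor c_1\min\{P,\sqrt d\}\rfloor,\qquad R=Ks\sqrt T,$$
where $K\ge1$ and $c_1\le K^{-2}$ will be chosen at the end. We may assume $T\ge1$. The implicit constants below do not depend on $K$ or $c_1$.

Let $\Delta_j$ be the displacement of $W_j$ from its initial value. Stop the process when one of the following first fails:
$$\|\Delta_1\|_F\le R,\qquad\|\Delta_1e_1\|\le s,\qquad\|\Delta_j\|_F\le s\quad(j\ge2).\tag{12}$$
Before stopping, $\|W_1\|_F^2\lesssim(m+K^2T)s^2$. Since $K^2Ts^{L-2}\lesssim1$, we also have
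$$\|\beta\|\lesssim s^{L-1}R\lesssim1,\qquad\|W_1\beta\|\lesssim s^{L-1}R^2\lesssim s.$$
Thus $v=e_1-\beta$ satisfies $\|v\|\lesssim1$ and $\|W_1v\|\lesssim s$.

Because the batch is fresh, $g=v+\xi$, where $\xi$ has conditional mean zero. Random signs satisfy $\mathbb E[\langle w,x\rangle^2\langle v,x\rangle^2]\le3\|w\|^2\|v\|^2$. Hence, for any matrix $H$ determined by the past,
$$\mathbb E\big[\|H\xi\|^2\mid\text{past}\big]\le3\|H\|_F^2\|v\|^2/B_t.$$
The gradient formula now gives the following bounds on one increment, up to constants.

| Quantity | Norm of conditional mean | Conditional variance |
|---|---|---|
| $\Delta_1$ | $hs$ | $s^2$ |
| $\Delta_1e_1$ | $hs$ | $s^2/d$ |
| $\Delta_j$, $j\ge2$ | $hs$ | $(m+K^2T)s^2/d$ |

Over $T$ steps, the conditional means sum to $O(c_1s)$ in each row. The variances sum to $O(R^2/K^2)$ in the first row. They sum to $O(c_1s^2)$ in the other rows, because $m\le\sqrt d$, $T\le c_1\sqrt d$ and $c_1K^2\le1$.

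Apply Doob's $L^2$ maximal inequality to the $L+1$ stopped martingales. Taking $K$ large and then $c_1$ small, we find that (12) holds through time $T$ with probability at least $0.995$. On this event,
$$|\beta^\top e_1|\le(2s)^L<1/2$$
at every time up to $T$, so $\mathcal L>1/8$. Together with Lemma 1(b), this proves the theorem. ∎
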